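# The Price of Termination for Plans With Loops in Stochastic Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an $N$-state controller reaches the goal with likelihood at least $g$ in a partially observable environment with $n$ states and transition probabilities in $\{0,\frac12,1\}$. How many states are needed to keep goal likelihood $g'$ and also terminate with likelihood $\tau$, for fixed $0<g'<g<\tau\le1$? Attaching a step counter gives about $2^{Nn}$.

We prove that this exponent is optimal: the worst case is $2^{(1+o(1))Nn}$ whenever $N\le2^{o(n)}$. The exponent remains optimal up to a factor of two for all $N\le2^{2^{o(n)}}$, and for suitable $N$ beyond any given computable function of $n$. If the new controller may toss one fair coin per step, then $O(N)$ states suffice below an explicit threshold on $\tau$. Above it, the worst case is $\Theta(N^2n)$ for $8\le N\le2^{o(n)}$.

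**Keywords:** plan synthesis, stochastic domains, loops in plans, termination, lower bounds

## 1. Introduction

A finite-state controller (FSC) in a noisy domain can fail by stopping in the wrong place, or by never stopping. Treszkai and Belle [1], following Belle and Levesque [2], separate these failures by measuring both the likelihood of termination, **LTER**, and the likelihood of termination in a goal state, **LGT**. Their algorithm Pandor searches for an $N$-state controller that meets a threshold on **LGT**. After a change to two tests, it enforces a threshold on **LTER** as well.

The completeness of this search is relative to $N$. A user who adds a termination requirement therefore needs to know how far $N$ must be raised. One can always cut an existing controller off with a step counter, at a cost of about $2^{Nn}$ states in an $n$-state environment with 50–50 outcomes. Some exponential cost in $n$ is to be expected, since the goal may appear only after a long run of heads. The role of $N$ is less clear, because the new controller need not resemble the old one and might find a much faster route. We ask:

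- **Q1.** Must the size of the original controller appear in the exponent?
- **Q2.** Does this persist when the controller is vastly larger than the environment?
- **Q3.** Does the cost disappear if the new controller can toss coins?

In this paper, we answer these questions for fixed thresholds and transition probabilities in $\{0,\frac12,1\}$. For **Q1**, the exponent $Nn$ is optimal, including its leading constant, whenever $N\le2^{o(n)}$. For **Q2**, at least $(\frac12-o(1))Nn$ is necessary throughout $N\le2^{2^{o(n)}}$, and along sequences $N(n)$ that exceed any given computable function. For **Q3**, fair coins reduce the cost to $O(N)$ for lenient termination thresholds. For strict ones the cost is $\Theta(N^2n)$, provided $8\le N\le2^{o(n)}$.

For example, [1] considers asking for 80% termination and 60% goal satisfaction. All our lower bounds apply to this specification, on problems where $N$ states already achieve 70% goal satisfaction.

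## 2. Problem formalisation

We use the model of [1].

**Definition 1.** A *planning problem* has finite sets of states, actions and observations, a stochastic transition function, a map from states to observations, an initial state and a set of goal states. It is a *50–50 problem* if every transition probability is $0$, $\frac12$ or $1$.

**Definition 2.** An *FSC* has finitely many states, one of them initial. Its state and the current observation determine its next state and its output, which is an action or `stop`. In a *randomised FSC*, these may also depend on one fresh fair bit per step. **LTER** is the probability that the controller stops, and **LGT** is the probability that it stops in a goal state.

We take controllers to be total, since filling undefined entries with `stop` lowers neither likelihood. A *combined state* is a pair of a controller state and an environment state.

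Fix thresholds $0<g'<g<\tau\le1$ for the rest of the paper.

**Definition 3.** The *price of termination* $T(n,N)$ is the least $M$ with the following property. If a 50–50 problem with at most $n$ states has an FSC with at most $N$ states and $\mathbf{LGT}\ge g$, then it has an FSC with at most $M$ states satisfying
$$\mathbf{LGT}\ge g'\qquad\text{and}\qquad\mathbf{LTER}\ge\tau. \tag{1}$$
We define $T_{\rm rand}(n,N)$ in the same way, except that the second controller may be randomised.

If $\tau\le g$ were allowed, the original controller would already satisfy (1).

**Notation.** Logarithms are binary. Asymptotic statements concern $n\to\infty$ with $N=N(n)$, and constants may depend on the thresholds. We write $w^\omega$ for the infinite repetition of a word $w$, and put
$$\tau^*=1-\frac{g'(1-g)}{g}.$$

## 3. Terminating by counting steps

We first record what the standard constructions give.

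**Theorem 1.** *For all $n$ and $N$, we have $T(n,N)=O(N^2n\,2^{Nn})$ and $T_{\rm rand}(n,N)=O(N^2n)$. If $\tau<\tau^*$, then $T_{\rm rand}(n,N)=O(N)$.*

*Proof.* Let $C$ be the given controller and put $\nu=Nn$. Let $X$ be the first time at which $C$ stops or the system is in a combined state from which goal termination is impossible. Before time $X$, some path of fewer than $\nu$ steps always leads to a stop, and this path has likelihood at least $2^{-\nu}$. Hence $\mathbb EX\le\nu2^\nu$. On a run that terminates in the goal, $X$ is the time of termination.

Put $K=\lceil\nu2^\nu/(g-g')\rceil$. Run $C$, but stop after $K$ steps. This uses $N(K+1)$ states and always terminates. By Markov's inequality it loses goal likelihood at most $g-g'$.

A randomised controller can instead run $C$ and stop once $\lceil\log K\rceil$ consecutive bits equal 1. This uses $N\lceil\log K\rceil$ states and terminates almost surely. It interrupts $C$ before time $X$ with probability at most $\mathbb EX/K\le g-g'$.

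If $\tau<\tau^*$, choose a dyadic rational $\lambda$ between $g'/g$ and $(1-\tau)/(1-g)$. Run $C$, and use the first $O(1)$ bits to abort with probability $1-\lambda$. Then $\mathbf{LGT}\ge\lambda g\ge g'$ and $1-\mathbf{LTER}\le\lambda(1-g)\le1-\tau$. ∎

## 4. Problems with a silent dead end

Suppose that a dead end looks exactly like ordinary progress. A deterministic controller that terminates there must have a deadline, and the deadline is smaller than its number of states. So we need environments in which a short loop eventually succeeds, but every attempt to hurry is punished.

Fix a dyadic rational $\rho\in(g,\tau)$. Then fix $\varepsilon=2^{-\kappa}$, with $\kappa$ a positive integer, such that $\varepsilon\le g'/2$ and $\rho/(1+2\varepsilon)\ge g$.

**Definition 4.** A *trial* is a finite automaton that reads one action per step, has transition probabilities in $\{0,\frac12,1\}$, and has three exits: *win*, *lose* and *retry*. Let $a(u)$ and $r(u)$ be the probabilities that it wins and loses, respectively, while reading the word $u$. The trial is *$H$-slow* if
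$$a(u)\le\varepsilon\,r(u)+2^{-H}\quad\text{for every finite word }u.$$
A *key* is a word $w$ such that:

- a distinguished action $\#$ occurs at the end of $w$ and nowhere else;
- on $w^\omega$ the trial exits almost surely;
- $a(w^\omega)>0$ and $r(w^\omega)\le2\varepsilon\,a(w^\omega)$.

**Lemma 1.** *There is a constant $c$ such that, if an $H$-slow trial with $s$ states has a key of length at most $N$, then $T(s+c,N)\ge\frac{g'}2\,2^H$. The witnessing problem has two observations.*

*Proof.* The environment begins with a fixed number of coin tosses. These lead to a *base* state with probability $\rho$, and otherwise to an absorbing *dead* state. The base waits for the action $\#$ and then starts the trial. A win leads to an absorbing goal, a loss to the dead state, and a retry to the base. The observation reveals only whether the current state is the goal.

Consider the controller that repeats the key $w$ and stops on seeing the goal. It has $|w|$ states, and each of its trials reads $w^\omega$. Its goal likelihood is therefore
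$$\rho\,\frac{a(w^\omega)}{a(w^\omega)+r(w^\omega)}\ge\frac{\rho}{1+2\varepsilon}\ge g.$$

Now let an $M$-state FSC satisfy (1). It must stop on the constant sequence of non-goal observations, since otherwise $\mathbf{LTER}\le\rho<\tau$. It does so before repeating a controller state. Thus, until it sees the goal, it plays a fixed word $u$ of length less than $M$ and then stops.

Let $\pi_i$ be the probability that a trial starts just after the $i$th action, and let $u_i$ be the rest of $u$. A run contains at most one loss, so $\sum_i\pi_ir(u_i)\le1$. Hence
$$g'\le\sum_i\pi_i\,a(u_i)\le\varepsilon+M2^{-H}.\qquad∎$$

## 5. Lower bounds for terminating controllers

### 5.1. Forcing a long loop

Our first trial uses a few states to enforce a loop of length $P$. It spends the remaining $m$ states on a ring that lines up with the loop only after $mP$ steps.

Let $d\ge1$, $k\ge0$ and $P=d2^k$. The actions are a blank and the letters $0,\dots,k$, where $k$ serves as $\#$. Define a word $w$ of length $P$ as follows. Its $t$th letter is blank if $d\nmid t$, and is otherwise the exponent of 2 in $t/d$.

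We check this word with $k+1$ deterministic *monitors*:

- For $i<k$, monitor $i$ ignores blanks and letters below $i$. It checks that the remaining letters alternate between $i$ and a letter above $i$, beginning with $i$.
- Monitor $k$ checks that blanks occur exactly at the positions not divisible by $d$.

The monitors have $2k+d$ states in total. A word violates none of them exactly when it is a prefix of $w^\omega$. To see this, view the states of the first $k$ monitors as the bits of a counter. The only non-blank letter they all permit is the position of the lowest zero bit, or $k$ if there is none. Reading that letter increments the counter modulo $2^k$.

Put $e=\lceil\log(k+2)\rceil$, and let $m\ge2(e+\kappa)$ be coprime to $P$. During its first $e$ steps, the trial loses if its input departs from $w^\omega$. Meanwhile it tosses $e$ coins to select one of $k+2$ branches.

- **Monitor branches.** Each monitor is selected with probability at least $2^{-e}$, and continues from its state after the first $e$ letters of $w^\omega$. A violation causes a loss. Each $\#$ that is not a violation causes a retry with probability $\frac12$.
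- **The ring.** This branch is selected with probability exactly $2^{-e}$, and stores the step number modulo $m$. At every step it tosses a coin and retries on tails. On heads, it wins if the step number is divisible by $m$ and the letter is $\#$.

Since $2^e\le2k+2$, the trial has at most $m+d+4k+1$ states.

**Lemma 2.** *This trial is $mP$-slow and has key $w$. Moreover:*

1. *On a word beginning with $w^m$, it wins with probability $2^{-mP}$, and only at step $mP$. It retries at exactly that step with probability at least $2^{-e-m}$.*
2. *If $P\ge2$ and $u$ does not begin with $w^m$, then $a(u)\le\varepsilon r(u)$.*

*Proof.* Let $D$ be the first multiple of $m$ at which the input has the letter $\#$. A win is possible exactly when $D$ exists and the first $e$ letters are correct. It then occurs at step $D$, with probability $2^{-D}$.

On $w^m$, coprimality gives $D=mP$. A monitor branch sees no violation on this word. Once selected, it retries at the $m$th $\#$ with probability at least $2^{-m}$. This proves item 1.

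For item 2, assume $a(u)>0$. The first $D$ letters cannot be a prefix of $w^\omega$, since then $mP$ would divide $D$ and $u$ would begin with $w^m$. So there is a first wrong letter, at a position in $(e,D]$. It violates some monitor. As $P\ge2$, at most $D/2$ letters $\#$ precede it. Hence $r(u)\ge2^{-e-D/2}$, and
$$a(u)/r(u)\le2^{e-D/2}\le2^{e-m/2}\le\varepsilon.$$

The two items give slowness for $P\ge2$. For $P=1$, it follows from $a(u)\le2^{-m}$. Finally, on $w^\omega$ the trial exits almost surely, never loses, and can win. ∎

**Theorem 2.** *If $N\le2^{o(n)}$, then $\log T(n,N)=(1+o(1))Nn$. The lower bound holds for problems with two observations.*

*Proof.* Theorem 1 gives the upper bound. For the lower bound, put $B=\lfloor\sqrt n\rfloor$. If $N<2B$, take $k=0$ and $d=N$. Otherwise choose $k$ with $B\le N/2^k<2B$, and take $d=\lfloor N/2^k\rfloor$. In both cases,
$$(1-1/B)N\le P\le N\qquad\text{and}\qquad d+k=o(n).$$
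Let $m$ be the largest prime not exceeding $n-c-d-4k-1$. By the prime number theorem, $m=(1-o(1))n$. For large $n$, it is coprime to $P$ and at least $2(e+\kappa)$. Lemmas 1 and 2 give $\log T(n,N)\ge mP-O(1)$. ∎

### 5.2. Checking a long computation

The monitors use about $2\log N$ states, which is too many for **Q2**. We replace them with a statistical test of a computation, adapted from Freivalds [4] and Condon and Lipton [5].

A *machine* has a finite program and three nonnegative counters, initially zero. A non-halting instruction inspects which counters are zero. Accordingly, it adds a vector in $\{-1,0,1\}^3$ to the counters and selects the next instruction. Encode a counter vector $x$ by the *block* $\mathtt 1^{x_1}\mathtt 2^{x_2}\mathtt 3^{x_3}\diamond$. The *transcript* of a halting machine is the concatenation of the blocks along its run.

Put $\mu=2\kappa+1$ and $c_0=4\mu+4$.

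**Lemma 3.** *Let a halting machine have $s$ instructions and a transcript of length $\ell$. Let $d\ge2c_0$ and $L=(d-c_0)\ell+1$. There is an $L$-slow trial with $O(sd)$ states, and a word $v$ of length $d\ell$ without $\#$, such that the trial surely exits on $v$, with $a(v)=2^{-L}$ and $r(v)=\varepsilon2^{-L}$.*

*Proof.* The trial reads its input in frames of $d$ steps, and treats the first action of each frame as one letter. In the first four steps of a frame it can draw up to four bits. The remaining steps let it survive the frame with any prescribed probability $2^{-j}$, where $0\le j\le d-4$. If it does not survive, it retries.

The trial also retries unless the letters form blocks $x_0,x_1,\dots$ with $x_0=0$. It follows the program using the zero patterns of these blocks, and so knows the increment $b_i$ prescribed after block $i$. It finishes at the end of the first block $x_h$ whose instruction is halting. Put
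$$\xi_i=x_i-x_{i-1}-b_{i-1}\qquad(1\le i\le h).$$
The letters form the true transcript exactly when every $\xi_i$ is zero.

Let $p=2^{c_0-d}$. The first bit selects one of two branches. The first branch survives each frame with probability $p$, and wins at the finish.

The second branch loses at the finish. It uses independent uniform vectors $\sigma_1,\dots,\sigma_h\in\{-1,1\}^3$, with $\sigma_0=\sigma_{h+1}=0$. It draws $\sigma_{i+1}$ in the first frame of block $i$, when it already knows whether $i=h$. During that block it stores only the vectors $\sigma_i$ and $\sigma_{i+1}$, and survives with these probabilities:

- $p\,2^{\mu(\sigma_{i,j}-\sigma_{i+1,j})}$ for a letter $j\in\{\mathtt1,\mathtt2,\mathtt3\}$;
- $p\,2^{-\mu\,\sigma_{i+1}\cdot b_i}$ for the closing $\diamond$, if $i<h$;
- $p\,\varepsilon$ for the closing $\diamond$, if $i=h$.

Our choice of $c_0$ and $d$ makes all these probabilities available. A state consists of an instruction, a position in the frame and a bounded amount of other data, so there are $O(sd)$ states.

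If the input $u$ does not reach a finish, then $a(u)=0$. If it reaches one after $t$ frames, then $a(u)=p^t/2$. Given the signs, the second branch survives with probability $\varepsilon p^t2^{\mu\sum_i\sigma_i\cdot\xi_i}$. Averaging over the signs gives
$$r(u)=\varepsilon\,a(u)\prod_{i,j}\frac{2^{\mu\xi_{i,j}}+2^{-\mu\xi_{i,j}}}2.$$
For the true transcript, the product is 1 and $a(u)=2^{-L}$. Otherwise the product is at least $2^{\mu-1}=\varepsilon^{-2}$, so $a(u)\le\varepsilon r(u)$. Take $v$ to be the transcript with each letter repeated $d$ times. ∎

### 5.3. Racing two rings

Call the trial of Lemma 3 the *referee*. It gives an exponent of only about $N$. To multiply this by the number of environment states, we put a race between two rings in front of it. One ring leads to a loss. The other decays slightly more slowly and leads to the referee. Since the referee accepts very rarely, the controller must prolong the race until the second ring has a large advantage.

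**Lemma 4.** *In the setting of Lemma 3, let $m$ be prime and $N\ge d\ell+2$. There is an $m(L-\kappa)$-slow trial with $2m+O(sd)$ states and a key of length at most $N$.*

*Proof.* The first step selects one of two rings by a fair coin. Both rings store the step number modulo $m$. At every later step they toss a coin and retry on tails, except that the second ring omits the toss at steps divisible by $m$.

Let $D=jm$ be the first multiple of $m$ at which the input $u$ has $\#$. If there is none, then $a(u)=0$. On surviving step $D$, the first ring loses, while the second starts the referee on the remaining word $u'$. Writing $a_R$ and $r_R$ for the referee's probabilities, we have
$$a(u)=2^{j-D}a_R(u'),\qquad r(u)=2^{-D}+2^{j-D}r_R(u'). \tag{2}$$
Because the referee is $L$-slow,
$$a(u)\le\varepsilon\,2^{j-D}r_R(u')+2^{j-D-L}.$$
If $j\le L-\kappa$, the last term is at most $\varepsilon2^{-D}$, and so $a(u)\le\varepsilon r(u)$. Otherwise the last term is
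$$2^{-(m-1)j-L}\le2^{-m(L-\kappa)}.$$
This proves slowness.

Choose $P\in\{N-1,N\}$ coprime to $m$. Then $P\ge d\ell+1\ge L+\kappa$. Let $w$ be the word of length $P$ consisting of $v$, padding letters $\mathtt1$, and a final $\#$. On $w^\omega$ we have $j=P$, and the referee reads $v$. By (2), $a(w^\omega)>0$ and
$$r(w^\omega)/a(w^\omega)=2^{L-P}+\varepsilon\le2\varepsilon.$$
The trial surely exits on this input, so $w$ is a key. ∎

**Theorem 3.** *The bounds*
$$\left(\tfrac12-o(1)\right)Nn\le\log T(n,N)\le(1+o(1))Nn$$
*hold (a) whenever $N\le2^{2^{o(n)}}$, and (b) for every total computable function $f$, along some sequence $N(n)\ge f(n)$. The lower bounds hold for problems with two observations.*

*Proof.* The upper bound is Theorem 1. For the lower bound, it suffices to find machines and frame lengths such that
$$d\to\infty,\qquad sd=o(n),\qquad(1-o(1))N\le d\ell\le N-2. \tag{3}$$
Indeed, (3) gives $L=(1-o(1))N$. Lemmas 1 and 4 then apply with a prime $m=(\frac12-o(1))n$.

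(a) By Theorem 2, we may assume $N>2^{\sqrt n}$. For each $k\ge2$, a machine with $O(\log k)$ instructions can write $k$ in one counter by doubling and incrementing. It then doubles a second counter $k$ times, starting from 1 and using the third for temporary storage. The $i$th of these doublings takes $\Theta(2^i)$ steps, with blocks of length $\Theta(2^i)+O(k)$. So the transcript has length $\ell_k=\Theta(4^k)$.

Choose integers $B\to\infty$ with $B\log\log N=o(n)$. Let $k$ be largest with $\ell_k\le(N-2)/B$, and put $d=\lfloor(N-2)/\ell_k\rfloor$. Then $B\le d=O(B)$ and $s=O(\log\log N)$, which gives (3).

(b) Minsky [8] showed that for every total computable $f$, a fixed two-counter program transforms $2^n$ into $2^{f(n)}$. Precede this program with the machine from (a) for $k=n$. The result has $O_f(\log n)$ instructions and a transcript of length $\ell\ge f(n)$. Take $d=\lfloor\sqrt n\rfloor$ and $N=d\ell+2$. ∎

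Some restriction on $N$ is unavoidable. For fixed $n$ there are only finitely many 50–50 problems, up to renaming, duplicate actions and unused observations. Hence $T(n,N)$ is bounded as a function of $N$.

### 5.4. Allowing controllers to toss coins

The randomised controller in Theorem 1 keeps a timer of about $Nn$ states for each state of the original controller. One might hope to share these timers. We show that this can save only a constant factor, by making the controller remember a random string while it waits.

**Theorem 4.** *If $\tau>\tau^*$ and $8\le N\le2^{o(n)}$, then $T_{\rm rand}(n,N)=\Theta(N^2n)$.*

*Proof.* Theorem 1 gives the upper bound. Since $\tau>\tau^*$, we can take $\rho$ close enough to $g$ that
$$3\eta:=\frac{g'}\rho-\frac{1-\tau}{1-\rho}>0.$$
We also take $\varepsilon\le\eta$. Use the trial of Lemma 2 with $d=1$, $k=\lfloor\log N\rfloor-2$, $P=2^k\ge2$, and an odd $m=n/3+O(1)$.

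**The quiz.** Add two actions that represent bits. A *quiz* has four phases, which the observations distinguish.

1. *Preparation* lasts $e+1$ steps and ignores the actions. It draws a hidden index $i\in\{0,\dots,k\}$, each value having probability at least $2^{-e}$. Its last step draws the first bit to be displayed.
2. *Display* shows a fresh fair bit at each step, and ends when the controller answers with $\#$.
3. *Pause* shows a constant observation and ignores the actions. After each step, it ends with probability $\frac12$.
4. *Recital* shows a constant observation, and ends when the controller plays $\#$.

Regard the displayed bits as drawn in advance, and let $x\in\{0,1\}^k$ be the first $k$ of them. The controller *behaves* if it does not stop, ends the display at exactly the $k$th bit, and plays $x\#$ in the recital.

Under index 0, the environment counts steps in the display and the recital, and checks that $\#$ is neither early nor missing. Under index $i\ge1$, it counts down to the $i$th displayed bit and stores it. It then counts $k$ further steps outside the pause, and compares the action with the stored bit, unless the quiz has already ended. A failed check leads to an absorbing dead state. All indices $i\ge1$ share the same two countdowns, so the quiz has $O(k)$ states.

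The index has no effect on the observations before the first misbehaviour. That misbehaviour is either a stop or is detected under at least one index. So, given that the controller misbehaves, it stops or enters the dead state with probability at least $2^{-e}$.

**The environment.** Initial coin tosses secretly select copy I with probability $\rho$, and copy II otherwise. Each copy alternates quizzes and trials, and all trial states share one further observation. A retry starts the next quiz, and a loss leads to the dead state.

The copies differ only after a win. In copy I, a win leads to a visible goal. In copy II, it leads to a *false quiz*, which looks like a quiz but makes no checks and never ends its pause. This is a 50–50 problem with $2m+O(k)$ states, which is at most $n$ for large $n$.

A deterministic controller can behave in every quiz, repeat $w$ in every trial, and stop at the goal. It stores a proper prefix of $x$, or the suffix still to be recited, or a position in $w$. This takes fewer than $2^k+2^{k+1}+2^k\le N$ states, and gives $\mathbf{LGT}=\rho\ge g$.

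**False quizzes must often be abandoned.** Let a randomised $M$-state FSC satisfy (1). Its probability of a win is the same in both copies, and is at least $g'/\rho$. From now on, condition on copy II. The probability of never stopping is at most $(1-\tau)/(1-\rho)$. So with probability at least $3\eta$, the controller wins a trial and then stops in the false quiz.

Call a win *honest* if the trial read $w^m$. Condition on the past at the start of a trial and on all the controller's future bits. The controller then plays a fixed word for as long as the trial lasts. Applying Lemma 2(2) and summing over trials, we find that a dishonest win has probability at most $\varepsilon$ times that of a loss, hence at most $\eta$. Thus an honest win followed by a stop has probability at least $2\eta$.

**True quizzes are much more frequent.** Let $\alpha(q)$ be the probability of an honest win that leaves the controller in state $q$. Let $\beta(q)$ be the expected number of true quizzes begun in state $q$. Under the conditioning above, a win and a retry at step $mP$ leave the controller in the same state. Lemma 2(1) therefore gives
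$$\beta(q)\ge\Lambda\,\alpha(q),\qquad\Lambda=2^{m(P-1)-e}.$$

Let $F(q,x)$ be the probability of misbehaving in a true quiz begun in state $q$ with string $x$. Stopping or entering the dead state rules out all later quizzes. Hence $\sum_q\beta(q)\,\mathbb E_xF(q,x)\le2^e$, and so
$$\sum_q\alpha(q)\,\mathbb E_xF(q,x)\le2^e/\Lambda.$$
Put $\varphi=2^e/(\eta\Lambda)$, and give each pair $(q,x)$ the weight $\alpha(q)2^{-k}$. Pairs with $F(q,x)>\varphi$ have total weight at most $\eta$. Pairs from which the controller can stop in the false quiz have total weight at least $2\eta$. As $\sum_q\alpha(q)\le1$, some state $q$ has at least $\eta2^k$ strings $x$ for which $F(q,x)\le\varphi$ and such a stop is possible.

**Counting states.** Let $J$ be the largest integer with $2^{-(e+1+k+2J)}>2\varphi$. For large $n$,
$$J=\tfrac12m(P-1)-O(k)\ge mP/5.$$

Fix $q$ and one of these strings $x$. Every sequence of $e+1+k$ controller bits has probability greater than $\varphi$, so the controller surely reaches the pause on time. Take a shortest sequence of controller bits that makes it stop in the false quiz.

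This stop cannot occur in the first $J$ steps of the pause, because a true quiz would reproduce it with probability greater than $\varphi$. For $1\le j\le J$, let $q_{x,j}$ be the controller state after $j$ pause steps along this run. These $J$ states are distinct, since a repetition could be cut out.

A true quiz follows the same run and ends its pause after exactly $j$ steps with probability $2^{-(e+1+k+2j)}>2\varphi$. Therefore a recital begun in $q_{x,j}$ produces $x\#$ with probability greater than $\frac12$. No state has this property for two different strings. So all the states $q_{x,j}$ are distinct, and
$$M\ge\eta2^kJ=\Omega(N^2n).\qquad∎$$

### 5.5. Depth of the search

The complexity estimate in [1] takes the longest repetition-free history to have length at most $n$. Pandor, however, closes a loop only when a *combined* state repeats. In the problem used for Theorem 2, every goal history of the key-repeating controller visits at least $mP-e$ distinct combined states in the ring, because $m$ and $P$ are coprime. Certifying this controller thus requires depth $(1-o(1))Nn$. The depth bound should read $Nn$, and this is asymptotically attained for $N\le2^{o(n)}$.

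## 6. Related Work

The closest result we know is due to Chatterjee, Chmelík, Gupta and Kanodia [3]. They prove doubly exponential bounds on the expected time of almost-sure reachability in partially observable Markov decision processes (POMDPs). Their lower bound uses cycles of prime lengths that reset with probability $\frac12$ at each step, and our rings borrow this device. If $N$ is the product of their primes, so that $N=2^{\Theta(\sqrt{n\log n})}$, their time bound has exponent about $N$ and concerns almost-surely winning strategies. Theorem 2 obtains the optimal exponent $Nn$, for every $N\le2^{o(n)}$, against controllers that need only a fixed positive goal likelihood.

Several other ingredients have known sources:

- The referee is a version of Freivalds' equality test [4], applied to counter machines as by Condon and Lipton [5]. Rote [7] gives an exposition.
- Races between different decay rates appear in Gimbert and Oualhadj's work on the value 1 problem [9]. Lemma 4 uses such a race to multiply an exponent by $m$ at an additive cost of about $2m$ states.
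- Monitoring a binary counter with small automata is folklore, as are the clocks of Section 3. For probabilistic clocks, see Gill [10].

Madani, Hanks and Condon [6] used the Condon–Lipton construction to prove that probabilistic planning is undecidable. That rules out a computable bound on controller size in terms of $n$, but does not compare the sizes needed for two specifications on one problem. Kutay, Eryilmaz and Shroff [11] give lower bounds on the performance lost through finite memory, which is also a different comparison.

The cost of halting has been studied for deterministic automata since Sipser [12]. For graph-walking automata of fixed degree it is linear in the number of states, with asymptotically tight lower bounds by Martynova and Okhotin [13]. In that setting, the new automaton must be equivalent to the old one on every input. Our lower bounds hold even though the new controller is designed for a single known environment and may give up most of the goal likelihood.

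## 7. Conclusions and Discussion

Adding a termination threshold is a small change to a synthesis algorithm, but it can raise the size of the smallest solution from $N$ to $2^{(1-o(1))Nn}$ when $N\le2^{o(n)}$. This limits every method that outputs explicit deterministic controllers, whatever search or heuristics it uses. It also gives a reason to enlarge the controller language: one fair bit per step reduces the price to $O(N^2n)$, which is optimal under the conditions of Theorem 4.

We have not determined the leading constant for the very large controllers of Theorem 3, where it lies between $\frac12$ and 1. The boundary case $\tau=\tau^*$ for randomised controllers also remains open.
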